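# Minimum Sum of Distances Estimator: A Short Proof of Stability

Claude

*Autonomous unpublished manuscript*

***Abstract*— A state $x_0$ is observed through $y=Ax_0+z+e$, where $z$ is noise and $e$ has at most $T$ nonzero entries of arbitrary size. Sharon, Wright and Ma bounded the error of the $\ell^1$ estimator by $\|z\|_2$ times the largest inverse singular value of certain row submatrices of $A$. We give a short proof of their theorem, with the same constant, for every $A$ and every $T$. The original proof alternates two nonlinear deformations of the data and tracks the minimizer through both. Ours keeps the data fixed and chooses one index set of maximal size. It needs no auxiliary results, and it covers non-unique minimizers and repeated singular values.**

## I. Introduction

Suppose that a state $x_0\in\mathbb R^n$ is to be recovered from $m$ linear measurements

$$y=Ax_0+z+e. \tag{1}$$

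The noise $z$ may affect every measurement. The corruption $e$ affects only a few, but nothing is known about its size. Least squares is unsuitable here, since a single bad measurement can carry it arbitrarily far from $x_0$. The Minimum Sum of Distances (MSoD) estimator, also called least absolute deviations, instead takes a minimizer $\hat x$ of

$$C_y(x)\doteq\|y-Ax\|_1=\sum_{i=1}^m|a_i^Tx-y_i|, \tag{2}$$

where $a_i^T$ is the $i$th row of $A$. When $A$ is a column of ones, $\hat x$ is a median of the measurements.

The amount of corruption this estimator tolerates is well understood. Its breakdown point for a fixed matrix was characterized by He, Jurečková, Koenker and Portnoy [2] and by Ellis and Morgenthaler [3]. Candès and Tao [4] proved exact recovery for $z=0$ under a restricted isometry condition. For noisy measurements and arbitrary $A$, Sharon, Wright and Ma [1, Theorem 3.1] bounded $\|\hat x-x_0\|_2$ by an explicit multiple of $\|z\|_2$, which stays finite all the way up to the breakdown point. Their proof passes through two propositions, two lemmas and two corollaries. Other error bounds with short proofs appeared later [5], [6], but they involve different norms and constants. We know of no earlier simplification of the proof in [1].

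In this paper we prove the theorem of [1] directly, from one quadratic identity and one comparison of costs. Section III contains the entire argument. Section IV deduces that the breakdown point does not depend on the noise, and Section V compares the argument with earlier ones and identifies the ideas it borrows.

## II. Preliminaries

We write $[m]\doteq\{1,\dots,m\}$ and $I^c\doteq[m]\setminus I$. The number of nonzero entries of $e$ is $\|e\|_0$. The matrix $A\in\mathbb R^{m\times n}$ is arbitrary, and $\hat x$ denotes any minimizer of (2).

For $J\subseteq[m]$, let $A_J$ consist of the rows indexed by $J$, so that $\|A_Ju\|_2^2=\sum_{i\in J}(a_i^Tu)^2$. Empty sums are zero. Put

$$\sigma_{\min}(A_J)\doteq\min_{\|u\|_2=1}\|A_Ju\|_2 .$$

A unit vector $\nu$ attaining this minimum is a *least singular vector* of $A_J$. It satisfies

$$A_J^TA_J\,\nu=\sigma_{\min}(A_J)^2\,\nu. \tag{3}$$

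## III. Proof of Robustness

The constant in the bound is defined through the following sets.

*Definition 3.1 ([1, Definition 3.1]):* Let $T\in\{0,\dots,m\}$. A set $J\subseteq[m]$ is *possibly extreme* if there is a set $I$ with $J\subseteq I\subseteq[m]$ and $|I|=m-T$ such that

$$\sum_{i\in J\cup I^c}|a_i^T\nu|\;\ge\;\sum_{i\in I\setminus J}|a_i^T\nu| \tag{4}$$

for every least singular vector $\nu$ of $A_J$. The family of possibly extreme sets is denoted by $Q_T$.

**Theorem 3.1 (Sharon, Wright and Ma):** *Let $T\in\{0,\dots,m\}$, let $y$ be given by (1) with $\|e\|_0\le T$, and let $\hat x$ minimize $C_y$. Then some $J\in Q_T$ satisfies*

$$\sigma_{\min}(A_J)\,\|\hat x-x_0\|_2\le\|z\|_2 . \tag{5}$$

*Consequently,*

$$\|\hat x-x_0\|_2\le\left(\max_{J\in Q_T}\frac1{\sigma_{\min}(A_J)}\right)\|z\|_2 . \tag{6}$$

Two comments on the statement are in order. First, the right side of (6) is read as $+\infty$ if one of the singular values is zero. Section IV shows that this does not happen below the breakdown point. Second, when the least singular value is repeated, the definition in [1] can be read as asking for (4) either for some $\nu$ or for every $\nu$. We have chosen "every". This gives the smaller family $Q_T$, so the theorem follows under both readings.

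The plan is to start from the error vector and a set of rows on which it is small, and to make that set as large as possible. Maximality will fix the signs of $a_i^T\nu$ on the remaining uncorrupted rows. Inequality (4) will then say just that a step from $\hat x$ in the direction $-\nu$ cannot lower the cost.

*Proof:* Fix $I$ with $|I|=m-T$ and $e_i=0$ for all $i\in I$, and let $v\doteq\hat x-x_0$. If $v=0$, take $J=I$, for which (4) is trivial. Otherwise put $\rho\doteq\|z\|_2/\|v\|_2$. Negating $a_i,y_i,z_i,e_i$ together affects neither the hypotheses nor the conclusion, so we may assume that $a_i^Tv\ge0$ for all $i$.

*Step 1: The set.* Call a pair $(J,u)$, with $J\subseteq I$ and $u\in\mathbb R^n\setminus\{0\}$, *admissible* if

- (a) $\|A_Ju\|_2\le\rho\|u\|_2$;
- (b) $a_i^Tu\ge0$ and $a_i^T\hat x>y_i$ for all $i\in I\setminus J$.

One such pair is $(J_0,v)$ with $J_0\doteq\{i\in I: a_i^T\hat x\le y_i\}$. Indeed, (b) is immediate, and for $i\in J_0$ we have $0\le a_i^Tv\le y_i-a_i^Tx_0=z_i$, so that $\|A_{J_0}v\|_2\le\|z\|_2=\rho\|v\|_2$.

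Choose an admissible pair $(J,u)$ with $|J|$ as large as possible. By (a), $\sigma\doteq\sigma_{\min}(A_J)\le\rho$, which is (5). It remains to prove (4) for an arbitrary least singular vector $\nu$ of $A_J$. Since (4) is the same for $\nu$ and $-\nu$, we may assume that $u^T\nu\ge0$.

*Step 2: The signs.* For every $t\ge0$ the vector $w\doteq u+t\nu$ is nonzero, because $u^Tw>0$. By (3), (a) and $\sigma\le\rho$,

$$\|A_Jw\|_2^2-\rho^2\|w\|_2^2=\big(\|A_Ju\|_2^2-\rho^2\|u\|_2^2\big)+(\sigma^2-\rho^2)\big(2t\,u^T\nu+t^2\big)\le0. \tag{7}$$

Suppose that $a_i^T\nu<0$ for some $i\in I\setminus J$. Let $t\ge0$ be the least value of $a_i^Tu/|a_i^T\nu|$ over all such $i$, attained at $i=k$. Then $a_i^Tw\ge0$ for all $i\in I\setminus J$, and $a_k^Tw=0$. In particular $\|A_{J\cup\{k\}}w\|_2=\|A_Jw\|_2$, so by (7) the pair $(J\cup\{k\},w)$ is admissible. This contradicts the choice of $J$. Hence $a_i^T\nu\ge0$ for all $i\in I\setminus J$.

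*Step 3: The cost.* Move from $\hat x$ to $\hat x-\varepsilon\nu$, with $\varepsilon>0$ small. For $i\in I\setminus J$ we have $a_i^T\hat x-y_i>0$ and $a_i^T\nu\ge0$, so the $i$th term of (2) falls by exactly $\varepsilon|a_i^T\nu|$. Every other term rises by at most $\varepsilon|a_i^T\nu|$. As $\hat x$ is a minimizer,

$$0\le \frac{C_y(\hat x-\varepsilon\nu)-C_y(\hat x)}{\varepsilon}\le\sum_{i\in J\cup I^c}|a_i^T\nu|-\sum_{i\in I\setminus J}|a_i^T\nu| .$$

This is (4), so $J\in Q_T$. ∎

## IV. Stability of the Breakdown Point

For completeness we derive the consequence that [1] draws from Theorem 3.1. The *breakdown point* $T^*(x_0,z)$ is the least $T$ for which $\|\hat x-x_0\|_2$ is unbounded as $e$ ranges over the vectors with $\|e\|_0\le T$ and $\hat x$ over the corresponding minimizers. Following [1, Definition 2.1], let $\widetilde T(A)$ be the least $T$ for which some set $I$ of size $m-T$ and some unit vector $v$ satisfy

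$$\sum_{i\in I}|a_i^Tv|\le\sum_{i\in I^c}|a_i^Tv|. \tag{8}$$

**Corollary 4.1:** *The constant in (6) is finite for $T<\widetilde T(A)$, and $T^*(x_0,z)=\widetilde T(A)$ for all $x_0$ and $z$.*

*Proof:* If $J\in Q_T$ and $\sigma_{\min}(A_J)=0$, then $a_i^T\nu=0$ for all $i\in J$, and (4) becomes (8) with $v=\nu$. This is impossible for $T<\widetilde T(A)$. So the constant is finite for these $T$, and $T^*\ge\widetilde T(A)$.

For the reverse inequality, take $I$ and $v$ as in (8) with $|I^c|=\widetilde T(A)$. Set $e_i=t\,a_i^Tv$ on $I^c$ and $e_i=0$ on $I$. Suppose there is an $R>0$ such that, for every $t$, all minimizers lie within distance $R$ of $x_0$. For $t$ large, each residual $y_i-a_i^Tx$ with $i\in I^c$ and $a_i^Tv\ne0$ has the sign of $a_i^Tv$ throughout the ball $\|x-x_0\|_2\le4R$. A minimizer $\hat x$ then satisfies

$$C_y(\hat x+3Rv)-C_y(\hat x)\le3R\Big(\sum_{i\in I}|a_i^Tv|-\sum_{i\in I^c}|a_i^Tv|\Big)\le0 .$$

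Thus $\hat x+3Rv$ is a minimizer at distance at least $2R$ from $x_0$, a contradiction. ∎

## V. Comparison to Other Proofs

### A. Deforming the Data

The proof in [1] changes $z$ and $e$, preserving $\|z\|_2$ and never reducing the error, until the uncorrupted measurements fitted exactly by the estimate form a possibly extreme set. One deformation rotates and rescales the error toward a least singular vector [1, Lemma 3.4]. A second moves noise energy between coordinates to lengthen the error [1, Lemma 3.6]. Along each, one must check that the moving point still minimizes the moving cost [1, Proposition 3.3]. The first deformation is iterated, and the two are then alternated.

Three ideas in Section III come from that proof: the sign normalization [1, Remark 3.1], moving toward a least singular vector until a new index joins the set, and testing the cost in the direction $-\nu$.

The simplification lies in the notion of an admissible pair. The vector $u$ need not be the estimation error for any data, and the measurements in $J$ need not be fitted exactly. There is therefore no new noise or corruption to construct, and no optimality to maintain. The second deformation disappears, because the rows it would absorb belong to $J_0$ from the start. The first reduces to the identity (7) along a ray. Optimality is used once, at the original point $\hat x$.

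Choosing an extremal index set so that an eigenvector acquires prescribed signs is also a familiar device in the theory of copositive matrices; see Kaplan's test [7] and the survey [8]. No result of that theory is used here.

### B. Comparing Costs at the Estimate and the State

Another route starts from $C_y(\hat x)\le C_y(x_0)$ and applies the triangle inequality. Flores and Briceño-Arias [5] develop it in terms of leverage constants, refining an estimate from [2]. In our notation, Bako's version [6, Theorem 3] states that if $e$ vanishes on $I$ and

$$\gamma\doteq\min_{\|u\|_2=1}\big(\|A_Iu\|_1-\|A_{I^c}u\|_1\big)>0,$$

then

$$\|\hat x-x_0\|_2\le\frac2\gamma\sum_{i\in I}|z_i| . \tag{9}$$

This also gives stability below the breakdown point, but it does not give (6). For example, let $A$ be a column of $m=2T+1$ ones and let $|I|=T+1$. Then $\gamma=1$, and the constant in (6) is $1$. If $|z_i|=1$ on $I$ and $z_i=0$ elsewhere, (6) bounds the error by $\sqrt{T+1}$, while (9) bounds it by $2(T+1)$. For other data (9) can be the better of the two.

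## VI. Conclusion

We have proved the error bound of Sharon, Wright and Ma with its original constant and no additional hypotheses. The required possibly extreme set can be found from the given data, as the index set of a largest admissible pair. The same argument applies without change when the minimizer is not unique or the least singular value is repeated.
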